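# Sharp Conditions on the Nonmonotone Penalty Parameter of the Two-Phase Model Algorithm for Regular Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-phase model algorithm of Martínez compares iterates through the merit function $\theta\ell+(1-\theta)\|C\|^2/2$. At iteration $k$, the parameter $\theta$ may exceed its smallest earlier value by $\omega_k$, and the known theory requires $\sum\omega_k<\infty$. We determine exactly which sequences $\{\omega_k\}$ guarantee convergence, allowing any exponent $p\in[1,2]$ in place of $2$. The problems are of class $C^r$, $r\ge2$, with $n$ variables in a compact box and $m<n$ equality constraints. They satisfy the linear independence constraint qualification and have no nonfeasible stationary points. The guarantees refer to all infinite runs whose restoration steps are $O(\|C\|)$. The existence of a KKT limit point is guaranteed if and only if $\omega_k$ is arbitrarily small on arbitrarily long blocks of indices. Feasibility of all limit points is guaranteed if and only if $\omega_k\to0$. For all limit points to be KKT points, the exact condition is $\omega_k\to0$ if $p=1$ or $r\ge n-m$, and $\sum\omega_k^{1/(p-1)}<\infty$ otherwise. Thus, for the original algorithm, summability is needed precisely in the smoothness classes where the Morse–Sard theorem fails.

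**Key Words:** Nonlinear programming, two-phase methods, inexact restoration, nonmonotone penalty parameters, Morse–Sard theorem, global convergence.

## 1 Introduction

The subject of this paper is the solution of

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)=0,\ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $C:\mathbb R^n\to\mathbb R^m$, and $\Omega$ is compact and convex. The Jacobian of $C$ is $A$, the Lagrangian is $\ell(x,\lambda)=f(x)+\langle\lambda,C(x)\rangle$, and all norms are Euclidean.

The model algorithm of Ref. 1 alternates a restoration step with a tangent step. It judges the result by the merit function

$$\theta\,\ell(x,\lambda)+(1-\theta)\,\|C(x)\|^p/p, \tag{2}$$

with $p=2$. A small $\theta$ forces the iterates to stay close to the constraints. To keep an early small value from having this effect forever, iteration $k$ starts from the smallest value used so far plus an allowance $\omega_k\ge0$. It is assumed that $\sum\omega_k<\infty$, and optimality is obtained along a subsequence.

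We ask how much of its past the penalty parameter can afford to forget. Consider $C^r$ problems, $r\ge2$, on a compact box, which satisfy the linear independence constraint qualification (LICQ) and have no nonfeasible stationary points of $\|C\|^2$. Let $1\le p\le2$, and suppose that restoration steps are $O(\|C\|)$, as in Ref. 1. Theorem 7.1 gives the following answer.

| Property of every infinite run on every such problem | Necessary and sufficient condition |
|---|---|
| Some limit point is a KKT point | $\omega_k$ is arbitrarily small on arbitrarily long blocks |
| All limit points are feasible | $\omega_k\to0$ |
| All limit points are KKT points, when $p=1$ or $r\ge n-m$ | $\omega_k\to0$ |
| All limit points are KKT points, when $p>1$ and $r<n-m$ | $\sum\omega_k^{1/(p-1)}<\infty$ |

The sufficiency proofs need less. Apart from the use of the Morse–Sard theorem, they apply to any compact convex $\Omega$ and to data with Lipschitz derivatives, and they require regularity only at the limit points. In particular, if its limit points are regular, the unchanged algorithm of Ref. 1 has *only* KKT limit points. This holds although $\theta$ may tend to zero and the bounded multiplier estimates are arbitrary.

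Nonmonotone penalty parameters were studied for trust-region SQP methods by El-Alem (Ref. 2) and by Gomes, Maciel and Martínez (Ref. 3), also with summable allowances in the latter case. For methods with a squared infeasibility term, the optimality results known to us concern subsequences (Refs. 1–4). The first Inexact Restoration methods (Refs. 5–6) kept the summable allowance and changed to $p=1$. Later theories, such as Refs. 7–8, use $p=1$ with a nonincreasing parameter. That parameter stays away from zero, and optimality follows for the whole sequence. So the case $p=1$, $\omega_k\equiv0$ of our results is essentially known. See Ref. 9 for recent developments. We know of no earlier necessary conditions on the allowances, and of no convergence theorem for these methods with nonsummable ones.

Several ideas are borrowed. A penalty function that appears only in the analysis is used in Ref. 10, and ours is a variant of Huber's function (Ref. 11). The passage from one limit point to all of them follows Thomas (Ref. 12). The use of Sard's theorem to exclude slow recurrence comes from stochastic approximation (Ref. 13).

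Section 2 explains the mechanism informally, and Section 3 states the algorithm. Section 4 contains the basic estimates. In Section 5 we find a function that almost decreases at every iteration. Sufficiency is proved in Section 6 and necessity in Section 7. Section 8 contains final remarks.

## 2 General Motivation

Suppose that a tangent step from a feasible point reduces $f$ by $\Delta$ and creates an infeasibility $h$. Roughly, it is accepted when $\theta\Delta\ge h^p/p$. The next restoration may raise $f$ by $\Lambda h$, where $\Lambda$ is of the size of the true multiplier. The algorithm accepts this rise by lowering $\theta$. The net increase of $f$ is at most

$$\Lambda h-h^p/(p\theta),$$

whose maximum over $h$ is of order $\theta^{1/(p-1)}$ when $p>1$. With a monotone parameter, such increases are controlled by a geometric series. With an allowance, $\theta$ returns to about $\omega_k$, and the increase can be repeated. This accounts for the series $\sum\omega_k^{1/(p-1)}$.

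However, a small increase is possible only near a KKT point, since elsewhere the tangent step gains more than the restoration loses. To rise by a fixed amount through vanishing increments, the iterates must find a KKT point at every intermediate value of $f$. The Morse–Sard theorem forbids this for smooth enough problems. Whitney's example (Ref. 14) allows it for the others.

## 3 Description of the Algorithm

Fix $p\in[1,2]$ and $\gamma,\eta,\delta_{min},M_1>0$. If $p>1$, let $q=1/(p-1)$. We use the convention $0^0=1$. Define

$$h(x)=\|C(x)\|,\qquad \varphi(x)=h(x)^2/2,\qquad v(x)=h(x)^p/p.$$

With $P_S$ the projection on $S$ and $\pi(y)=\{z\in\Omega\mid A(y)(z-y)=0\}$, the two Cauchy directions are

$$d_n(x)=P_\Omega(x-\gamma\nabla\varphi(x))-x,\qquad d_t(y)=P_{\pi(y)}(y-\eta\nabla f(y))-y.$$

To *backtrack* on a function $g$ at $w$ along $d$ means to replace $t$ by a number in $[0.1t,0.9t]$ until $g(w+td)\le g(w)+0.1t\langle\nabla g(w),d\rangle$.

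For $p=2$, the following is the algorithm of Ref. 1, except that $\{\omega_k\}$ is now any nonnegative sequence.

**Algorithm 3.1.** Let $x^0\in\Omega$ and $\|\lambda^0\|\le M_1$. At iteration $k$, write $x=x^k$ and $\lambda=\lambda^k$. Stop if $d_n(x)=d_t(x)=0$. Otherwise define

$$\tau_k=\min\{1,\theta_0,\dots,\theta_{k-1}\},\qquad \theta_k^{large}=\min\{1,\tau_k+\omega_k\}.$$

**Step 1.** *Initialize.* Choose $\delta\ge\delta_{min}$ and set $\theta\leftarrow\theta_k^{large}$.

**Step 2.** *Restoration.* If $d_n(x)=0$, set $y=x$. Otherwise, backtrack on $\varphi$ at $x$ along $d_n(x)$, starting from the largest $t\le1$ with $t\|d_n(x)\|\le0.8\delta$. Choose any $y\in\Omega$ with $\|y-x\|\le0.8\delta$ and $\varphi(y)\le\varphi(x+td_n(x))$.

**Step 3.** *Tangent step.* If $d_t(y)=0$, set $z=y$. Otherwise, backtrack on $\ell(\cdot,\lambda)$ at $y$ along $d_t(y)$, starting from the largest $t\le1$ with $\|y+td_t(y)-x\|\le\delta$. Choose any $z\in\pi(y)$ with $\|z-x\|\le\delta$ and $\ell(z,\lambda)\le\ell(y+td_t(y),\lambda)$.

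**Step 4.** *Multipliers.* Choose $\lambda^+$ with $\|\lambda^+\|\le M_1$. If $d_n(x)=0$ and $C(x)\ne0$, take $\lambda^+=\lambda$.

**Step 5.** *Penalty parameter.* Let $V=v(x)-v(y)$ and

$$Pred(\theta')=\theta'\left[\ell(x,\lambda)-\ell(z,\lambda)-\langle\lambda^+-\lambda,C(y)\rangle\right]+(1-\theta')V.$$

Replace $\theta$ by the largest $\theta'\in[0,\theta]$ such that

$$Pred(\theta')\ge V/2, \tag{3}$$

and set $\mathbf{Pred}=Pred(\theta)$.

**Step 6.** *Acceptance.* Let

$$\mathbf{Ared}=\theta[\ell(x,\lambda)-\ell(z,\lambda^+)]+(1-\theta)[v(x)-v(z)].$$

If $\mathbf{Ared}\ge0.1\,\mathbf{Pred}$, set $x^{k+1}=z$, $y^k=y$, $\lambda^{k+1}=\lambda^+$, $\theta_k=\theta$, $\delta_k=\delta$. Otherwise, replace $\delta$ by a number in $[0.1\delta,0.9\delta]$ and return to Step 2.

Each pass through Steps 2–6 is called a *trial*. We put $T=\ell(y,\lambda)-\ell(z,\lambda)\ge0$. The symbols $T_k$ and $\mathbf{Ared}_k$ refer to the accepted trial, and $h_k=h(x^k)$, $v_k=v(x^k)$. The parameter $\theta$ remains positive: if $V>0$, then (3) holds for small $\theta'>0$, and if $V=0$, then $Pred(\theta')=\theta'T$.

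**Assumption 3.1.** *$\nabla f$ and $A$ are Lipschitz continuous on $\Omega$.*

**Assumption 3.2.** *There is $\beta>0$ such that $\|y-x^k\|\le\beta h_k$ at every trial of every iteration.*

These correspond to Assumptions 5.1 and 6.2 of Ref. 1. A *run* is an infinite sequence generated by Algorithm 3.1 under these two assumptions.

We call $x\in\Omega$ *regular* in either of the following cases:

- $C(x)\ne0$ and $d_n(x)\ne0$;
- $C(x)=0$ and Robinson's condition $0\in\operatorname{int}A(x)(\Omega-x)$ holds.

We call $x$ a *KKT point* if $C(x)=0$ and $d_t(x)=0$. At a regular feasible point, convex duality shows that this is the usual condition with multipliers.

**Assumption 3.3.** *Every limit point of the run is regular.*

This takes the place of Assumptions 6.1 and 6.3 of Ref. 1. It is stronger in that it imposes a constraint qualification, but it does not presuppose that $h_k\to0$.

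In Sections 4–6 we fix a run satisfying Assumption 3.3. The letters $c$ and $K$ denote positive constants that do not depend on the iteration or the trial. They may change from line to line unless they carry a subscript. Within a trial, $h$ means $h(x^k)$.

## 4 The Behavior of a Single Iteration

We begin with estimates that do not use regularity.

**Lemma 4.1.** *At every trial, and for all $\theta'\in[0,1]$,*

$$\varphi(x)-\varphi(y)\ge c\|d_n(x)\|\min\{\|d_n(x)\|,\delta\},\qquad T\ge c\|d_t(y)\|\min\{\|d_t(y)\|,\delta\}, \tag{4}$$

$$Pred(\theta')\ge\theta'(T-K_0h)+V, \tag{5}$$

$$|\mathbf{Ared}-\mathbf{Pred}|\le K\delta^2\min\{1,\ \theta+h^{p-1}+\delta^{2p-2}\}. \tag{6}$$

*Proof.* The projection inequality and $A(y)d_t=0$ give

$$\langle\nabla\varphi(x),d_n\rangle\le-\|d_n\|^2/\gamma,\qquad\langle\nabla_x\ell(y,\lambda),d_t\rangle\le-\|d_t\|^2/\eta.$$

By Assumption 3.1, both backtracking tests hold for all $t$ below a fixed positive number. For either direction $d$, the initial $t$ is at least $\min\{1,0.2\delta/\|d\|\}$. So the final $t$ is at least $c\min\{1,\delta/\|d\|\}$, and (4) follows.

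Next,

$$Pred(\theta')=\theta'\left[T+\ell(x,\lambda)-\ell(y,\lambda)-\langle\lambda^+-\lambda,C(y)\rangle-V\right]+V.$$

By Assumption 3.2, $h(y)\le h$ and the boundedness of $h$, the terms that follow $T$ in the bracket add up to $O(h)$. This proves (5).

Finally,

$$\mathbf{Ared}-\mathbf{Pred}=\theta\langle\lambda^+-\lambda,C(y)-C(z)\rangle+(1-\theta)[v(y)-v(z)].$$

Since $z\in\pi(y)$, we have $\|C(z)-C(y)\|\le K\delta^2$. Hence $|v(y)-v(z)|\le K\delta^2\max\{h(y),h(z)\}^{p-1}$. The maximum is bounded, and it is also at most $h+K\delta^2$. This gives (6). □

It follows that every iteration ends. Indeed, for fixed $k$ and small $\delta$, (3) and (4) bound $\mathbf{Pred}$ below by a positive multiple of $\delta$, whereas (6) is of order $\delta^2$.

The next lemma contains all that we use about regularity.

**Lemma 4.2.** *Let $x^*$ be regular. Then $\|d_n(x)\|\ge c\,h(x)$ for $x\in\Omega$ near $x^*$. If $x^*$ is feasible and not a KKT point, then $\|d_t(y)\|\ge c$ for $y\in\Omega$ near $x^*$.*

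*Proof.* Let $S\subset\Omega$ be closed and convex, $x,w\in S$, and $d=P_S(x-g)-x$. Expanding $\langle -g-d,\,w-x-d\rangle\le0$ gives

$$-\langle g,w-x\rangle\le(\|g\|+\operatorname{diam}\Omega)\|d\|. \tag{7}$$

If $C(x^*)\ne0$, the first claim follows by continuity. Suppose that $C(x^*)=0$. The compact convex set $A(x)(\Omega-x)$ depends continuously on $x$. Comparing support functions, we see that it contains a ball of fixed radius $\sigma>0$ about $0$ for $x$ near $x^*$. If $h(x)>0$, choose $w\in\Omega$ with $A(x)(w-x)=-\sigma C(x)/h(x)$. Then $\langle\nabla\varphi(x),w-x\rangle=-\sigma h(x)$, and (7) proves the first claim.

For the second claim, let $w^*=x^*+d_t(x^*)$, so that $\langle\nabla f(x^*),w^*-x^*\rangle<0$. Put $e=A(y)(w^*-y)$, which tends to $0$ as $y\to x^*$. Choose $w'\in\Omega$ with $\|e\|A(y)(w'-y)=-\sigma e$. The point

$$w=\frac{\sigma w^*+\|e\|w'}{\sigma+\|e\|}$$

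belongs to $\pi(y)$ and tends to $w^*$. Apply (7) with $S=\pi(y)$ and $g=\eta\nabla f(y)$. □

It is convenient to put

$$\hat\ell_k=\ell(x^k,\lambda^k)-v_k,\qquad a_k=\hat\ell_k-\hat\ell_{k+1}.$$

The sequence $\{\hat\ell_k\}$ is bounded, $\hat\ell_k-f(x^k)=O(h_k)$, and

$$\mathbf{Ared}_k=\theta_ka_k+v_k-v_{k+1}. \tag{8}$$

We now show that an accepted step always earns a fixed fraction of $v_k$.

**Lemma 4.3.** *There are $c_1\in(0,1)$ and $K_1>0$ such that, for large $k$, every trial satisfies*

$$V\ge c\,h^{p-1}\min\{h,\delta\}, \tag{9}$$

*and*

$$\mathbf{Ared}_k\ge c_1v_k, \tag{10}$$

$$\theta_k\ge\min\{\tau_k,\ c\,h_k^{p-1}\}\quad\text{if }h_k>0, \tag{11}$$

$$\min\{a_k,\ \mathbf{Ared}_k/\theta_k\}\ge b_k:=0.1T_k-K_1h_k. \tag{12}$$

*Proof.* The set of limit points is compact. So Lemma 4.2 gives $\|d_n(x^k)\|\ge ch_k$ for large $k$. If $h=0$, then (9) and (10) are trivial. If $h>0$, then

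$$pV\ge h^{p-1}(h-h(y))\ge h^{p-2}(\varphi(x)-\varphi(y)),$$

and (9) follows from (4).

For $\delta\le h$, (3), (6) and (9) give

$$\frac{|\mathbf{Ared}-\mathbf{Pred}|}{\mathbf{Pred}}\le \frac{K\delta}{h^{p-1}}\le \frac{K\delta}{h},$$

because $p\le2$ and $h$ is bounded. Thus a trial is accepted once $\delta/h$ is below a fixed number. Since radii shrink by a factor of at most ten, every trial has $\delta\ge ch$, and hence $V\ge ch^p$. This proves (10). By (5), condition (3) holds for all $\theta'\le\min\{1,V/(2K_0h)\}$, which proves (11).

By (5), $\mathbf{Ared}_k/\theta_k\ge0.1(T_k-K_0h_k)$. If $h_{k+1}\ge h_k$, then (8) gives $a_k\ge\mathbf{Ared}_k/\theta_k$. If $h_{k+1}<h_k$, then

$$a_k=T_k+\ell(x^k,\lambda^k)-\ell(y^k,\lambda^k)-\langle\lambda^{k+1}-\lambda^k,C(x^{k+1})\rangle-v_k+v_{k+1}\ge T_k-Kh_k.$$

So (12) holds for a suitable $K_1$. □

Near a feasible point that is not optimal, the tangent step dominates, whatever the value of $\omega_k$.

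**Lemma 4.4.** *Let $x^*$ be a feasible limit point that is not a KKT point. There are $\rho,c_2>0$ such that, for large $k$ with $\|x^k-x^*\|\le\rho$,*

$$\theta_k=\theta_k^{large},\qquad b_k\ge c_2\max\{\theta_k,\ \|x^{k+1}-x^k\|\}. \tag{13}$$

*Moreover, the run leaves this ball infinitely often.*

*Proof.* By Assumption 3.2, Lemma 4.2 and (4), for small $\rho$ every trial has $T\ge c_3\min\{1,\delta\}$. Take $K_2\ge1$ with $c_3K_2\ge2K_0+20K_1$. Reduce $\rho$ so that $10K_2h\le\min\{1,\delta_{min}\}$ and $100K_2^2h\le1$ in the ball.

At a trial with $\delta\ge K_2h$ we have $T\ge(2K_0+20K_1)h$. By (5), $\theta$ is not reduced at that trial, and

$$\mathbf{Pred}\ge\theta T/2+V. \tag{14}$$

If also $\delta\le10K_2h$, then (9) and (14) give $\mathbf{Pred}\ge c\delta(\theta+h^{p-1})$. Since $\delta^2\le h$, (6) gives $|\mathbf{Ared}-\mathbf{Pred}|\le K\delta^2(\theta+h^{p-1})$. After a further reduction of $\rho$, every such trial is accepted. Therefore the radius never falls below $K_2h$. It follows that $\theta_k=\theta_k^{large}$ and

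$$b_k\ge0.05T_k\ge0.05c_3\min\{1,\delta_k\}.$$

By (6) and (14), a trial is also accepted when $\delta/\theta_k$ is below a fixed number, so $\delta_k\ge c\theta_k$. Since $\|x^{k+1}-x^k\|\le\min\{\delta_k,\operatorname{diam}\Omega\}$, (13) follows.

Suppose that the run stayed in the ball from some index on. Then $\theta_k\ge\tau_k$, so $\tau_k$ would be eventually constant. By (12) and (13), $a_k$ would be bounded away from zero, contrary to the boundedness of $\hat\ell_k$. □

## 5 A Truncated Merit Function Almost Decreases

Divided by $\theta$, the merit function (2) is $\hat\ell+v/\theta$. When $\theta$ is lowered, this quantity can grow without any uniform bound. We remove the difficulty by limiting the slope of the penalty term. Let $M=4K_1/c_1$ and

$$N_\theta(h)=\int_0^h\min\{t^{p-1}/\theta,\ M\}\,dt.$$

Observe that, for $0<\theta\le1$,

$$N_1(h)\le N_\theta(h)\le\min\{h^p/(p\theta),\ Mh\}.$$

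The algorithm does not know $M$. Nevertheless, each accepted step reduces the truncated function, by the amount

$$g_k=a_k+N_{\theta_k}(h_k)-N_{\theta_k}(h_{k+1}).$$

**Lemma 5.1.** *For large $k$,*

$$g_k\ge\max\left\{\tfrac{c_1}{4}N_{\theta_k}(h_k),\ b_k\right\}. \tag{15}$$

*Proof.* As a function of $v=h^p/p$, $N_\theta$ has derivative $\min\{1/\theta,M/h^{p-1}\}$, so it is concave. Write its derivative at $v_k$, for $\theta=\theta_k$, as $\mu/\theta_k$ with $0<\mu\le1$. Concavity and (8) give

$$g_k\ge a_k-\frac{\mu}{\theta_k}(v_{k+1}-v_k)=(1-\mu)a_k+\mu\,\frac{\mathbf{Ared}_k}{\theta_k}.$$

By (12), $g_k\ge b_k$.

If $\mu=1$, then (10) gives $g_k\ge c_1v_k/\theta_k\ge c_1N_{\theta_k}(h_k)$. If $\mu<1$, then $\mu/\theta_k=M/h_k^{p-1}$, and (10) and (12) give

$$g_k\ge-K_1h_k+\frac{c_1Mh_k}{2}=\frac{c_1Mh_k}{4}\ge\frac{c_1}{4}N_{\theta_k}(h_k).\qquad\square$$

It remains to account for the changes of $\theta$. Let $\kappa=c_1/8$ and

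$$\Phi_k=\hat\ell_k+N_{\theta_{k-1}}(h_k).$$

This sequence is bounded. We call $k$ a *drop* if $\theta_k<(1-\kappa)\theta_{k-1}$. A drop is *of the first kind* if $\omega_{k-1}\le\kappa\tau_{k-1}$, and *of the second kind* otherwise.

Put $e_k=0$ if $k$ is not a drop. At a drop, put

$$e_k=\begin{cases}M(M\theta_{k-1})^q&\text{if }p>1,\\ M\max_\Omega h&\text{if }p=1\text{ and }M\theta_{k-1}>1,\\ 0&\text{if }p=1\text{ and }M\theta_{k-1}\le1.\end{cases}$$

Finally, let $\tau_*=\lim\tau_k$.

**Lemma 5.2.** *For large $k$,*

$$\Phi_{k+1}\le\Phi_k-g_k/2+e_k. \tag{16}$$

*The sum of $e_k$ over the drops of the first kind is finite. If $\tau_*>0$, there are only finitely many such drops. At a drop of the second kind, $\theta_{k-1}\le(1+1/\kappa)\,\omega_{k-1}$.*

*Proof.* By definition,

$$\Phi_{k+1}=\Phi_k-g_k+\left[N_{\theta_k}(h_k)-N_{\theta_{k-1}}(h_k)\right].$$

If $k$ is not a drop, then $N_{\theta_{k-1}}\ge(1-\kappa)N_{\theta_k}$. By (15), the bracket is at most $\kappa N_{\theta_k}(h_k)\le g_k/2$.

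If $k$ is a drop, the two integrands lie in $[0,M]$, and both equal $M$ wherever $t^{p-1}\ge M\theta_{k-1}$. So the bracket is at most $e_k$. This proves (16).

Recall that $\theta_{k-1}\le\tau_{k-1}+\omega_{k-1}$. This gives the last claim of the lemma. At a drop of the first kind it gives

$$\theta_{k-1}\le(1+\kappa)\tau_{k-1},\qquad\tau_{k+1}\le\theta_k\le(1-\kappa^2)\tau_{k-1}.$$

Hence $\tau_{k-1}$ decreases geometrically along the even drops of the first kind, and also along the odd ones. The remaining claims follow. □

## 6 The Limit Points Are KKT Points

The weakest condition that we shall use is the following.

**Condition B.** *For every $\epsilon>0$ and every integer $j$, there are $j$ consecutive indices at which $\omega_k\le\epsilon$.*

It permits $\theta$ to be reset to $1$ infinitely often. Even so, it suffices for optimality along a subsequence.

**Theorem 6.1.** *Under Assumptions 3.1–3.3 and Condition B, some limit point of the run is a KKT point.*

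*Proof.* Suppose not. Cover the feasible limit points by the interiors of finitely many balls given by Lemma 4.4. There is $\bar h>0$ such that, for large $k$, either $x^k$ lies in one of these balls or $h_k\ge\bar h$.

By (11) and (13), $\theta_k\ge\min\{\tau_k,c\}$ in both cases. Therefore $\tau_*>0$. By (13) and (15), there is then $\bar g>0$ such that $g_k\ge\bar g$ for all large $k$.

By Lemma 5.2, a large index $k$ with $\omega_{k-1}\le\kappa\tau_*$ is not a drop. Condition B provides arbitrarily long blocks of such indices, arbitrarily far out. By (16), $\Phi_k$ decreases by at least $\bar g/2$ at each index of such a block. This contradicts the boundedness of $\Phi_k$. □

Feasibility of the whole sequence requires no summability.

**Theorem 6.2.** *Under Assumptions 3.1–3.3, if $\omega_k\to0$, then $h_k\to0$.*

*Proof.* If $\tau_*=0$, then $\theta_k\to0$. By (8) and (10),

$$v_{k+1}\le(1-c_1)v_k+K\theta_k$$

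for large $k$, so $v_k\to0$.

If $\tau_*>0$, all late drops are of the first kind, so there are finitely many drops. By (16), $\sum g_k<\infty$. By (15), $N_1(h_k)\to0$. □

We come to the main convergence result.

**Theorem 6.3.** *Suppose that Assumptions 3.1–3.3 hold, that $\omega_k\to0$, and that one of the following conditions holds:*

(a) *$p>1$ and $\sum\omega_k^{1/(p-1)}<\infty$;*

(b) *$p=1$;*

(c) *$\omega_k/\tau_k\to0$;*

(d) *the values of $f$ at those limit points that are KKT points form a set with empty interior.*

*Then $f(x^k)$ converges and every limit point is a KKT point.*

*Proof.* By Theorem 6.2, $h_k\to0$. Hence all limit points are feasible, and the differences between $\Phi_k$, $\hat\ell_k$ and $f(x^k)$ tend to zero. We first prove that $\hat\ell_k$ converges.

Consider the drops of the second kind. By Lemma 5.2, in case (a) they satisfy $e_k\le K\omega_{k-1}^q$. In case (b) they eventually satisfy $e_k=0$. In case (c) there are only finitely many. So $\sum e_k<\infty$ in these three cases, and (16) shows that the bounded sequence $\Phi_k$ converges.

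In case (d), suppose that $\liminf\hat\ell_k<\limsup\hat\ell_k$. Choose $w$ strictly between these numbers and outside the set described in (d). For infinitely many $k$,

$$\hat\ell_k<w\le\hat\ell_{k+1}.$$

By (12), $\hat\ell_{k+1}-\hat\ell_k\le K_1h_k\to0$. So a subsequence of these $x^k$ tends to a feasible point $x^*$ with $f(x^*)=w$, which is not a KKT point. By (12) and (13), $a_k>0$ for the late indices of that subsequence. This contradicts $\hat\ell_k<\hat\ell_{k+1}$.

Thus $\hat\ell_k$ converges in all cases. Suppose now that a limit point $x^*$ is not a KKT point, and take $\rho$ from Lemma 4.4. There are arbitrarily large $k$ with $\|x^k-x^*\|\le\rho/2$. For each of them, let $j>k$ be the first index with $\|x^j-x^*\|>\rho$. By (12) and (13),

$$\hat\ell_k-\hat\ell_j\ge c_2\sum_{i=k}^{j-1}\|x^{i+1}-x^i\|\ge c_2\rho/2.$$

This is incompatible with the convergence of $\hat\ell_k$. □

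The proofs concern one run at a time, so $\omega_k$ may be chosen during the computation. Case (c) covers multiplicative allowances $\omega_k=\nu_k\tau_k$, of the type used in Ref. 3, with any $\nu_k\to0$.

Case (d) is a consequence of smoothness. We use the Morse–Sard theorem (Refs. 15–16): the critical values of a real $C^r$ function on a $C^r$ manifold of dimension at most $r$, with $r\ge1$, have measure zero. When $\Omega$ is a box, LICQ at $x$ means that the columns of $A(x)$ corresponding to variables strictly between their bounds have rank $m$. It implies Robinson's condition.

**Corollary 6.1.** *Suppose that Assumptions 3.1–3.3 hold, $\Omega$ is a box, $f$ and $C$ are of class $C^r$ with $r\ge\max\{1,n-m\}$, and LICQ holds at the feasible limit points. If $\omega_k\to0$, then every limit point is a KKT point.*

*Proof.* In the relative interior of each face of $\Omega$, the feasible points satisfying LICQ form a $C^r$ manifold of dimension at most $n-m$. The KKT points in this manifold are critical points of the restriction of $f$. There are finitely many faces, so (d) holds. □

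## 7 The Conditions Cannot Be Weakened

Let $1\le m<n$ and $2\le r\le\infty$. We denote by $\mathcal P(n,m,r)$ the class of problems (1) such that:

- $\Omega$ is a compact box, and $f$ and $C$ are of class $C^r$;
- LICQ holds at every feasible point;
- $d_n(x)\neq0$ at every nonfeasible $x\in\Omega$.

Every point of such a problem is regular.

All our examples have the same form. Let $d=n-m$, $x=(u,t)\in\mathbb R^d\times\mathbb R$, $\Lambda>0$, and

$$C(u,t)=t+W(u),\qquad f(u,t)=F(u)-\Lambda C(u,t). \tag{17}$$

If $m>1$, we append $m-1$ variables with the constraints that they vanish, and keep them at zero.

Given a bounded sequence $\{u^k\}$ and a number $s_0$, define

$$s_{k+1}=W(u^{k+1})-W(u^k)-\langle\nabla W(u^k),u^{k+1}-u^k\rangle,$$

$$x^k=(u^k,\ s_k-W(u^k)),\qquad y^k=(u^k,\ -W(u^k)).$$

Then $C(x^k)=s_k$, $C(y^k)=0$ and $A(y^k)(x^{k+1}-y^k)=0$. The decrease of $f$ in the tangent step is

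$$D_k=f(y^k)-f(x^{k+1})=F(u^k)-F(u^{k+1})+\Lambda s_{k+1}.$$

We take $\Omega=Q\times[-R,R]$, where the interior of the box $Q$ contains the closure of $\{u^k\}$, and $R>\max_Q|W|+\sup|s_k|$. Since $\partial C/\partial t=1$, LICQ holds and there are no nonfeasible stationary points. A feasible point with $u$ in the interior of $Q$ is a KKT point if and only if $\nabla F(u)=0$.

The following lemma reduces the construction of runs to a few inequalities.

**Lemma 7.1.** *Let $\nabla F$ and $\nabla W$ be $L$-Lipschitz on $Q$, with $(\Lambda+1)L\eta\le2$. Suppose that, for every $k$, $\nabla F(u^k)\ne0$,*

$$D_k>2\eta\|\nabla F(u^k)\|^2, \tag{18}$$

*and one of the following holds:*

$$|s_{k+1}|<0.4|s_k|; \tag{19}$$

$$\omega_k>0\quad\text{and}\quad D_k-\Lambda s_k>v_k+\frac{2v_{k+1}}{\min\{1,\omega_k\}}. \tag{20}$$

*Then $\{x^k\}$ is a run with zero multipliers and exact restoration, in which no trial is rejected.*

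*Proof.* Start every iteration with $\delta=\max\{\delta_{min},2\operatorname{diam}\Omega\}$. The point $y^k$ is admissible in Step 2, and Assumption 3.2 holds with $\beta=1$.

The vector $\nabla f(y^k)$ differs from $(\nabla F(u^k),0)$ by a multiple of $\nabla C(y^k)$. Hence

$$0<\|d_t(y^k)\|\le\eta\|\nabla F(u^k)\|.$$

In particular, the algorithm does not stop. At a point $(u,t)\in\pi(y^k)$ we have $|C|\le L\|u-u^k\|^2/2$. So, on the segment from $y^k$ to $y^k+d_t(y^k)$, the decrease of $f$ is at most

$$\eta\|\nabla F(u^k)\|^2\left[1+(\Lambda+1)L\eta/2\right]\le2\eta\|\nabla F(u^k)\|^2.$$

By (18), $x^{k+1}$ is admissible in Step 3. For this choice,

$$Pred(\theta')=\theta'(D_k-\Lambda s_k)+(1-\theta')v_k,\qquad\mathbf{Ared}\ge\mathbf{Pred}-v_{k+1}. \tag{21}$$

Under (19), condition (3) gives $v_{k+1}\le0.4v_k\le0.8\,\mathbf{Pred}$.

Under (20), we have $Pred(\theta')\ge v_k+2\theta'v_{k+1}/\min\{1,\omega_k\}$ for all $\theta'\in[0,1]$. So $\theta=\theta_k^{large}\ge\min\{1,\omega_k\}$, and $v_{k+1}\le0.5\,\mathbf{Pred}$.

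In both cases the trial is accepted. □

Quadratic data suffice to show that the hypotheses on $\omega_k$ in Theorems 6.1 and 6.2 are needed.

**Lemma 7.2.** *If $\omega_k\not\to0$, some problem of $\mathcal P(n,m,\infty)$ with quadratic data has a run with a nonfeasible limit point. If Condition B fails, the problem and the run can be chosen so that no limit point is a KKT point.*

*Proof.* Choose $\bar\omega\in(0,1]$ and an infinite set $J\subset\{3,4,\dots\}$, whose elements are at least $4$ apart, such that $\omega_k\ge\bar\omega$ on $J$. If Condition B fails, we can choose $\bar\omega$ and $J$ so that the gaps of $J$ are bounded.

Let

$$\Lambda=8/\bar\omega,\qquad\varepsilon=\min\{1,\ 1/(\Lambda\eta)\},\qquad F(u)=W(u)=\varepsilon u_1^2/2.$$

Then $\eta\varepsilon\le1/8$ and $(\Lambda+1)\varepsilon\eta\le2$. We keep the other coordinates of $u$ at zero and regard $u^k$ as a scalar. Set $u^0=1$, $s_0=\varepsilon/2$, and

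$$u^{k+1}=1\quad\text{if }k\in J,\qquad u^{k+1}=u^k/2\quad\text{otherwise}.$$

Note that $s_{k+1}=\varepsilon(u^{k+1}-u^k)^2/2$.

If $k\in J$, then $u^k\le1/8$. Hence $s_k\le\varepsilon/128$ and $49\varepsilon/128\le s_{k+1}\le\varepsilon/2$. Therefore

$$D_k-\Lambda s_k\ge-\frac\varepsilon2+\frac38\Lambda\varepsilon\ge\frac{\Lambda\varepsilon}4=\frac{2\varepsilon}{\bar\omega}.$$

Since $v_j\le s_j$ for all $j$, both (18) and (20) hold.

If $k\notin J$, then $D_k\ge\frac38\varepsilon(u^k)^2$, which gives (18). The ratio $s_{k+1}/s_k$ is at most $16/49$ if $k-1\in J$, and equals $1/4$ otherwise. So (19) holds.

By Lemma 7.1 we have a run, and $C(x^{k+1})\ge49\varepsilon/128$ for $k\in J$. If the gaps of $J$ are bounded, then $u^k$ stays away from zero, so no limit point is a KKT point. □

The same construction with $J=\emptyset$ is a run for any $\{\omega_k\}$. In it, $D_k-\Lambda s_k=-\frac34(\Lambda-1)s_k$. By (3) and (21), $\theta_k\le s_k^{p-1}$. So, for $p>1$, the parameter can tend to zero even on a nondegenerate quadratic problem. This is why Theorem 6.3 cannot be obtained from a fixed merit function (2).

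For the last example we use Whitney's theorem (Ref. 14): for each $d\ge2$ there is a $C^{d-1}$ function on $\mathbb R^d$ that is not constant on some arc of its critical points.

**Lemma 7.3.** *Let $p>1$, $n-m\ge3$, $\omega_k\to0$ and $\sum\omega_k^q=\infty$. Some problem of $\mathcal P(n,m,n-m-1)$ has a run with a feasible limit point that is not a KKT point.*

*Proof.* We construct the problem, then an ideal sequence, and finally a perturbation of it that is a run.

*The problem.* Normalize Whitney's function $W_0$ so that it takes every value $w\in[0,1]$ on the arc. Let $B$ be an open ball containing the arc.

Starting at a critical point with value $w$, move along a segment towards a noncritical point of $B$. Stop at the first point $\xi(w)$ that lies in the closure of the set of noncritical points. The function is constant along the way, so

$$W_0(\xi(w))=w,\qquad\nabla W_0(\xi(w))=0,$$

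and $\xi(w)$ is a limit of noncritical points. Translate so that $\xi(0)=0$.

Let $\zeta(w)=(w,R_0,0,\dots,0)$ for $w\in[0,1]$, with $R_0$ so large that this segment misses $\bar B$. Using a cutoff, modify $W_0$ away from $\bar B$ so that $W_0(u)=u_1$ near the segment. Choose $F_0\in C^{d-1}$ equal to $W_0$ near $\bar B$, and equal to $u_1-1/4$ near the segment.

Let $Q$ contain $\bar B$ and the segment in its interior. In (17) take $\Lambda=3$, $W=\varepsilon W_0$ and $F=\varepsilon F_0$. Here $\varepsilon\le1$ is so small that $4L\eta\le2$ and $\eta\varepsilon<1/8$.

*The ideal sequence.* The series $\sum\omega_k^q$ diverges over the even or over the odd indices. So there is a set $J$, without consecutive integers, such that $0<\omega_k\le1$ on $J$ and

$$\sum_{k\in J}\alpha_k=\infty,\qquad\text{where }\alpha_k=\min\{\varepsilon/10,\ (\omega_k/4)^q\}.$$

Let $k^+$ be the first element of $J$ greater than $k$. Each ideal point $u^k$ is either $\xi(w_k)$ or $\zeta(w_k)$.

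Consider a step from $\xi(w_k)$ to $\xi(w_{k+1})$ or $\zeta(w_{k+1})$, with $w_{k+1}=w_k+\Delta/\varepsilon$ and $\Delta>0$. It has $s_{k+1}=\Delta$ and $D_k\ge2\Delta$, so it satisfies (18). We use two such steps, and a third one of a different type.

- A *rise* occurs at an index $k\in J$ with $0\le s_k\le\alpha_k/4$, and has $\Delta=\alpha_k$. Here $v_k\le\alpha_k/4$ and $2v_{k+1}/\omega_k\le2\alpha_k^p/\omega_k\le\alpha_k/2$, while $D_k-3s_k\ge5\alpha_k/4$. So (20) holds.

- A *wait* occurs when $s_k>0$, and has $\Delta=\min\{s_k,\alpha_{k^+}\}/4$. So (19) holds.

- A *return* occurs when $s_k>0$, and goes from $\zeta(w_k)$, with $w_k\ge1/2$, to $\xi(0)=0$. Here $s_{k+1}=0$ and $D_k=\varepsilon(w_k-1/4)\ge\varepsilon/4>2\eta\varepsilon^2$. So (18) and (19) hold.

A cycle begins at an index of $J$, with $u^k=0$ and $s_k=0$. While $w_k<1/2$, we rise at the indices of $J$ and wait at the others, moving among the points $\xi(w)$. Every rise after the first is preceded by a wait, so its requirement on $s_k$ is met.

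Since $\sum_J\alpha_k=\infty$, we reach a first index $k'$ with $w_{k'}\ge1/2$. Choose $k''\in J$ with $k''\ge k'+2$. We wait at $k',\dots,k''-2$, and let the last of these steps end at $\zeta(w_{k''-1})$. At $k''-1$ we return, and a new cycle begins at $k''$. Throughout,

$$w_k\le\tfrac12+\tfrac1{10}+\tfrac1{30}<1.$$

To start the process, take $u^0=\xi(1/2)$ and $s_0=\varepsilon/10$, and proceed as if $k'=0$.

*The run.* The inequalities verified at index $k$ are strict, and they depend continuously on $u^{k-1},u^k,u^{k+1}$. Each point takes part in the inequalities of at most three indices. We may therefore replace every $u^k$ by a point within distance $1/(k+1)$ at which $\nabla F\ne0$, while keeping all the inequalities.

By Lemma 7.1, the result is a run. Along the indices $k''-1$, it has a limit point whose $u$-component lies on the segment, where $\nabla F\ne0$. This limit point is feasible by Theorem 6.2, and it is not a KKT point. □

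We can now give the complete answer.

**Theorem 7.1.** *Fix $p\in[1,2]$, the parameters $\gamma,\eta,\delta_{min},M_1$, and a nonnegative sequence $\{\omega_k\}$. Let $1\le m<n$ and $2\le r\le\infty$. Consider all runs on all problems of $\mathcal P(n,m,r)$.*

(i) *Each run has a KKT limit point if and only if Condition B holds.*

(ii) *Each run has only feasible limit points if and only if $\omega_k\to0$.*

(iii) *If $p=1$ or $r\ge n-m$, each run has only KKT limit points if and only if $\omega_k\to0$.*

(iv) *If $p>1$ and $r<n-m$, each run has only KKT limit points if and only if $\sum\omega_k^{1/(p-1)}<\infty$.*

*Proof.* Sufficiency follows from Theorems 6.1–6.3 and Corollary 6.1. Lemma 7.2 gives necessity in (i)–(iii), and also in (iv) when $\omega_k\not\to0$. The remaining case of (iv) is Lemma 7.3, since $2\le r\le n-m-1$. □

The run in Lemma 7.3 may take long tangent steps with little decrease, as Step 3 allows. Later Inexact Restoration methods exclude such steps (Refs. 7–8). For problems with Lipschitz derivatives, excluding them does not remove the need for summability.

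**Proposition 7.1.** *Let $p>1$, $\omega_k\to0$ and $\sum\omega_k^q=\infty$. There are a problem that satisfies Assumption 3.1 and has only regular points, a constant $\nu>0$, and a run with a non-KKT limit point, such that for all $k$*

$$f(y^k)-f(x^{k+1})>\nu\|x^{k+1}-y^k\|^2. \tag{22}$$

*Proof.* By Assouad's embedding theorem (Ref. 17), there are $d\ge2$, $K\ge1$ and $\xi:[0,1]\to\mathbb R^d$ such that

$$K^{-1}|w-w'|\le\|\xi(w)-\xi(w')\|^2\le K|w-w'|.$$

Prescribe the value $w$ and the gradient $0$ at $\xi(w)$. By the left inequality, these data satisfy the hypotheses of Whitney's extension theorem for functions with Lipschitz gradient (Ref. 18, Chapter VI). Let $W_0$ be an extension. It is not constant near any $\xi(w)$, so each $\xi(w)$ is a limit of noncritical points.

Repeat the proof of Lemma 7.3 with this $W_0$ and this $\xi$. An ideal step between two points $\xi(w)$ has $x^{k+1}-y^k=(u^{k+1}-u^k,0)$ and

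$$D_k=2\varepsilon(w_{k+1}-w_k)\ge2\varepsilon K^{-1}\|x^{k+1}-y^k\|^2>0.$$

The steps to and from $\zeta(w)$ have bounded length and $D_k\ge\varepsilon/4$. So (22) holds for small $\nu$. Being strict, it can be preserved in the perturbation. □

## 8 Final Remarks

For the algorithm of Ref. 1, on problems with regular limit points, the summability hypothesis gives more than was claimed for it: all limit points are KKT points. On sufficiently smooth problems with box constraints and LICQ, it is also far more than is needed, since an allowance as slow as $1/\log(k+2)$ gives the same conclusion. Summability is required only to stop the iterates from climbing through an interval of KKT values. The unsquared norm, or an allowance of the form $\nu_k\tau_k$ with $\nu_k\to0$, prevents this without any additional smoothness.

Our necessity statements concern the model algorithm, with all the freedom that it leaves in Steps 1–3. A particular implementation may converge under weaker conditions. We have not determined the threshold under the additional requirement (22) when $2\le r<n-m$. Nor do we treat nonregular limit points or exponents $p>2$. Finally, the theorems say which allowances are safe, and the choice of efficient ones remains a matter for numerical study.
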